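# Near-Oracle Diagnosis of Non-Nested Root Causes without Extrapolation, Given a Causal Graph and a Fault Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Root cause diagnosis (RCD) applies a causal model fitted on healthy data to an anomaly that may lie far outside that data. We ask how much accuracy this costs, compared with an oracle that knows every mechanism at every input. Assume a known causal DAG without hidden confounders, a known prior over faults, and non-nested root causes, meaning that none is an ancestor of another. We give an explicit correction of Bayes' rule, the In-Distribution Posterior (IDP), whose expected total variation distance from the oracle's posterior is at most $4\sqrt{k\varepsilon}$. Here $k\ge1$ bounds the expected number of root causes, and $\varepsilon$ is a known bound on the summed squared Hellinger error of the fitted mechanisms *on healthy inputs*. The mechanisms and the size of the anomaly are arbitrary, and the rate is optimal. With $N$ healthy samples and well-specified finite mechanism classes described by $D\ge k$ bits in total, the minimax excess error has order $\min\{1,\sqrt{kD/N}\}$. The upper bounds extend to nested root causes under an overlap condition on those nodes alone. We also show that closeness in joint total variation is insufficient, and give a prior-free guarantee for a known class of individually detectable, non-nested faults.

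## 1 Introduction

A fault in one component of a cloud service or an industrial plant can push many other components into states never seen before. Diagnosis must separate the components that failed from those that responded correctly to unusual inputs. The usual tool is a structural causal model (SCM) fitted on healthy data. Such data say little about the correct response to an unusual input.

Nagalapatti et al. (2025) identified this difficulty in counterfactual RCD and proposed In-Distribution Interventions (IDI). For additive noise chains, they bound the error of two estimates of the target's value after a fix. The bound for the counterfactual estimate contains the distance between the healthy and anomalous distributions. The bound for the interventional estimate contains the noise level. Neither term shrinks with more data. For multiple root causes, IDI also assumes that no two lie on a common path to the target.

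Their work raises a basic question: **how much diagnostic accuracy is lost because the fitted model cannot extrapolate?** We determine the worst-case loss up to a constant factor, for a known graph and fault prior and under their path assumption. If the fitted healthy distribution is $\hat P$ and the true one is $P$, a suitably tuned IDP satisfies

$$
\mathbb E\,\mathrm{tvd}(\text{oracle posterior},\ \text{IDP})\ \le\ 4\sqrt{k\,\mathrm{KL}(P\,\|\,\hat P)}.
$$

Thus a small excess log-loss on healthy data suffices, even if the anomaly leaves the support of $P$. Substituting the fitted model into Bayes' rule does not achieve this (Section 6).

The reason is that judging whether a node failed requires only the healthy behavior of that node at its current input. When a non-nested root cause does fail, its inputs are healthy. IDP therefore discounts a node as a candidate when its ancestors suggest an upstream fault. We show that this costs little, and that it compensates for the fitted model's errors at those inputs.

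Our results are:

1. An oracle inequality for arbitrary DAGs and mechanisms, including nested root causes under an overlap condition (Theorem 1).
2. Matching upper and lower rates, in both fit error and sample size, for non-nested root causes (Corollary 2 and Theorem 4).
3. Counterexamples for three natural strengthenings (Proposition 5), and a guarantee without a prior for individually detectable, non-nested faults (Theorem 6).

## 2 Related Work

**Causal Anomaly Approaches.** Orchard et al. (2025) avoid conditional density estimation by using marginal anomaly scores. Their guarantees concern one root cause in a polytree, under a typicality condition on the scores. Li et al. (2025) and Schkoda and Janzing (2025) treat linear models with unknown graphs. Guo et al. (2026) prove consistent recovery of several mean shifts in nonlinear models. They require the anomalous parent distribution to be absolutely continuous with respect to the healthy one at every node.

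**Causal Fix Approaches.** Budhathoki et al. (2022) attribute an outlier to noise variables through counterfactuals in a given SCM. IDI replaces those counterfactuals by interventions. We take from IDI the aim of trusting the fitted model only in distribution, and Assumption 1 below. Its theorems bound the error of a predicted target value, whereas ours bound the error of the diagnosis.

**Bayesian Approaches.** Lee et al. (2026) prove posterior bounds for root cause discovery with a partially known graph, under a vanishing approximation error condition. Lohse et al. (2026) learn a root cause posterior from simulated systems. Suhr et al. (2026) use explicit fault distributions, and their theory takes the healthy density as given. Several of the works above allow unknown graphs, which we do not. To our knowledge, none bounds the distance to the oracle posterior by healthy-data error alone.

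**Related Ideas.** Modifying likelihoods for robustness goes back to Huber (1965). Our overlap condition is modeled on pessimistic offline reinforcement learning, where only the comparator policy needs coverage (Jin et al., 2021; Rashidinejad et al., 2021). Our telescoping step resembles the simulation lemma of Kearns and Singh (2002). The likelihood bound in Corollary 2 and the Assouad-type reduction in Theorem 4 are standard techniques.

## 3 Problem Formulation

### 3.1 Training Setup

Let $\mathcal G$ be a known DAG on nodes $1,\dots,n$, numbered in topological order. Write $\mathrm{Pa}(j)$ for the parents of $j$ and $\mathrm{An}(j)$ for its strict ancestors. Each $X_j$ takes values in a standard Borel space with a $\sigma$-finite reference measure, so it may be discrete, continuous or vector valued. All densities are finite and jointly measurable.

The true SCM has independent noises. It defines mechanisms $p_j(x_j\mid x_{\mathrm{Pa}(j)})$ at every input, and a healthy law $P$ with density $\prod_jp_j$. Training produces mechanisms $\hat p_j$ and a law $\hat P$. We often suppress arguments.

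### 3.2 Faults and the Oracle

A *scenario* $\theta$ specifies a set $R=R_\theta$ of root causes and a faulty mechanism $q_{\theta,j}(x_j\mid x_{\mathrm{Pa}(j)})$ for each $j\in R$. It is drawn from a known prior $\pi$ on a standard Borel space. We observe one sample $X$ with density

$$
\prod_{j\in R}q_{\theta,j}\prod_{j\notin R}p_j .
$$

Let $Q$ be the joint law of $(\theta,X)$, and fix $k\ge\max\{1,\mathbb E_\pi|R|\}$. The prior may correlate the locations, types and sizes of faults in any way.

The *oracle* knows all $p_j$ and computes the posterior $\rho(\cdot\mid X)$ of $\theta$ under $Q$. The error of another posterior $\tilde\rho$ is

$$
\mathrm{Err}=\mathbb E_Q\,\mathrm{tvd}\big(\rho(\cdot\mid X),\tilde\rho(\cdot\mid X)\big),
$$

where $\mathrm{tvd}$ is total variation distance. Given finitely many decisions and a loss $\ell(\theta,d)\in[0,1]$, the *regret* of a rule is its expected loss minus that of the oracle's Bayes rule. This covers exact recovery of $R$ and the recall of a shortlist. The regret of a posterior is that of its own Bayes rule.

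**Assumption 1 (non-nested root causes).** Almost surely, no node of $R$ is an ancestor of another node of $R$.

When all root causes are ancestors of the target, this is the path assumption of Nagalapatti et al.

## 4 Fitted vs. Oracle Models for RCD

Our bounds use two quantities.

**Definition 1.** The *in-distribution error* of the fitted model is

$$
\varepsilon(\hat p)=\sum_j\varepsilon_j,\qquad
\varepsilon_j=\mathbb E_{X_{\mathrm{Pa}(j)}\sim P}\int\big(\sqrt{p_j}-\sqrt{\hat p_j}\big)^2dx_j .
$$

The integral is at most the KL divergence between the two conditionals. The chain rule therefore gives $\varepsilon(\hat p)\le\mathrm{KL}(P\|\hat P)$.

**Definition 2.** Let $\nu_j(B)=Q\big(j\in R,\ R\cap\mathrm{An}(j)\ne\emptyset,\ X_{\mathrm{An}(j)}\in B\big)$. The system is *$(K,\beta)$-covered* if there are $\kappa_j,\beta_j\ge0$ with $\sum_j\kappa_j\le K$ and $\sum_j\beta_j\le\beta$ such that

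$$
\nu_j(B)\le\kappa_j\,P(X_{\mathrm{An}(j)}\in B)+\beta_j\qquad\text{for all }j,B.
$$

This restricts only the ancestors of a root cause that lies below another root cause. Assumption 1 gives $K=\beta=0$.

**Theorem 1.** *In the setting of Section 3, suppose the system is $(K,\beta)$-covered. For every $\lambda>0$, the posterior IDP of Section 5 has error, and regret for every loss in $[0,1]$, at most*

$$
(4+6K)\lambda k+(1+K)\frac{\varepsilon(\hat p)}{\lambda}+\beta. \tag{1}
$$

*If $\varepsilon(\hat p)\le\varepsilon$ for some $\varepsilon>0$ and $\lambda=\sqrt{\varepsilon/(4k)}$, this is at most $(4+5K)\sqrt{k\varepsilon}+\beta$. Under Assumption 1 it is at most*

$$
4\sqrt{k\varepsilon}.
$$

*Proof Sketch:* We run the true faulty system node by node, and discard the run with a suitable probability at each node. Among surviving runs, the posterior is exactly IDP. The error is therefore at most the probability of discarding. A scalar inequality bounds that probability by a term proportional to the chance that the node is faulty, plus its fit error on healthy inputs.

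**Remark:** Under Assumption 1, the graph, the noise and the mechanisms enter only through $\varepsilon$. The bound contains no Lipschitz constant and no distance between healthy and anomalous data. IDP does not need to know $K$ or $\beta$. If all $p_j$ are positive, then for each $\beta>0$ some finite $K$ works. In that case the error tends to zero with $\varepsilon$ for every fixed system and prior, nested or not.

**Corollary 2.** *Suppose the system is $(K,\beta)$-covered and each $p_j$ lies in a known finite class $\mathcal P_j$. Let $D=\sum_j\log_2|\mathcal P_j|>0$. Fit each mechanism by maximum likelihood on $N$ independent healthy samples, and take $\lambda=\sqrt{D/(kN)}$. The expected error and regret of IDP are at most*

$$
(8+10K)\sqrt{kD/N}+\beta.
$$

A fault that shifts the noise has a density that depends on the unknown healthy mechanism. The next result covers this case for Gaussian additive noise.

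**Corollary 3.** *Let $X_j=f_j(X_{\mathrm{Pa}(j)})+\xi_j$, where $\xi_j\sim\mathcal N(0,\sigma_j^2)$, the $\sigma_j>0$ are known and the $f_j$ are arbitrary. Let each scenario add specified constants to the noises of its root causes, and suppose Assumption 1 holds. Suppose $\sum_j\mathbb E_P(f_j-\hat f_j)^2/\sigma_j^2\le v$ with $v>0$. Run IDP with $\lambda=\sqrt{v/(16k)}$, using $\hat f_j$ in both the healthy and the faulty densities. Then $\mathrm{Err}\le3\sqrt{kv}$.*

Next we show that Theorem 1 and Corollary 2 are optimal up to constants under Assumption 1. In all lower bounds, rules may be randomized and know the graph and the scenarios, as well as the prior when there is one.

**Theorem 4.** *Let $k\ge1$ be an integer. Each statement holds for a family of discrete systems with in-degree at most two and exactly $k$ non-nested root causes. The loss is failure to recover $R$ exactly.*

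1. *For every $\varepsilon>0$, there is a family with a common fitted model satisfying $\varepsilon(\hat p)\le\varepsilon$, on which every rule based on that model has worst-case regret at least $\frac1{20}\min\{1,\sqrt{k\varepsilon}\}$.*
2. *For every $N\ge1$ and every positive multiple $D$ of $k$, there are classes with $\sum_j\log_2|\mathcal P_j|=D$ on which every rule based on $N$ healthy samples has worst-case expected regret at least $\frac1{20}\min\{1,\sqrt{kD/N}\}$.*

*Proof Sketch:* Take $k$ independent parent–child pairs. Each parent is active with probability $s$ when healthy, and an active parent may or may not activate its child with probability $2s$. This uncertainty affects healthy data with probability of order $s^2$, but affects diagnosis with probability of order $s$.

One might hope to remove $\beta$, to measure fit by $\mathrm{tvd}(P,\hat P)$, or to replace the prior by a worst case over scenarios. Each of these fails.

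**Proposition 5.** *Consider exact recovery by rules based on a fitted model common to a family of systems.*

1. *For $\beta\in(0,\frac12]$ and every integer $m\ge1$, there is a $(0,\beta)$-covered family with $\varepsilon(\hat p)=0$ on which every rule has worst-case regret at least $\beta(1-1/m)$.*
2. *For every integer $k\ge2$, put $\eta=4e^{-(k-1)/32}$. There is a family with $2^{O(k)}$ nodes and exactly $k$ non-nested root causes in which $\mathrm{tvd}(P,\hat P)\le\eta$ and the oracle errs with probability at most $\eta$. Yet every rule is correct with probability at most $\eta$ on some member.*
3. *For every integer $m\ge1$, there is a family with one root cause and $\varepsilon(\hat p)=2/m$ in which a rule knowing the true SCM errs with probability at most $1/m$ in every scenario. Yet every rule based on the fitted model errs with probability at least $1/2$ for some member and scenario.*

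The third example uses faults that look like healthy behavior. If every fault is detectable on its own, a guarantee for each scenario is possible.

**Theorem 6.** *Let $\mathcal F$ be a known set of single-node faults $(j,q)$. Suppose some alarm event $A$, possibly unknown, has $P(A)\le a$ and has probability at least $1-b$ when any one fault of $\mathcal F$ acts on the true system. Fix an integer $k\ge1$ and $\delta>0$. There is a rule, depending only on $\mathcal G,\hat p,\mathcal F,k,\delta$, that recovers $R$ in every scenario of at most $k$ non-nested faults from $\mathcal F$, except with probability*

$$
\big(\sqrt a+\sqrt{kb}\big)^2+2\,\mathrm{tvd}(P,\hat P)+\delta .
$$

*Proof Sketch:* The conditional alarm probability is a martingale as healthy nodes are revealed, and is likely to be large after a faulty node is revealed. Thresholding it gives a rule whose success does not depend on descendants of the root causes. Rules with this property perform almost equally well in the true and fitted systems.

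Full proofs are in Appendix A.

## 5 Our Approach: IDP

IDP takes the graph, the fitted mechanisms, the prior, the sample $x$ and a parameter $\lambda>0$.

**Step 1 of IDP: Correcting the healthy densities.** For $j=1,\dots,n$, compute a number $\tilde p_j\in[0,\infty]$ as follows. If some ancestor $l$ has $\tilde p_l=0$, set $M_j=\infty$. Otherwise, with the convention $q/\infty=0$, set

$$
\Lambda_{\theta,j}=\prod_{l\in R\cap\mathrm{An}(j)}\frac{q_{\theta,l}}{\tilde p_l},\qquad
M_j=1+\mathbb E_\pi\Lambda_{\theta,j},\qquad
F_j=\mathbb E_\pi\big[\mathbf 1_{j\in R}\,\Lambda_{\theta,j}\,q_{\theta,j}\big].
$$

Call $j$ *open* if $\lambda M_j<1/2$, and *closed* otherwise. Define

$$
\tilde p_j=
\begin{cases}
\dfrac{(\hat p_j-\lambda F_j)_+}{1-\lambda M_j}, & j\text{ open},\\[2mm]
\infty, & j\text{ closed}.
\end{cases} \tag{2}
$$

By induction, $M_j$ depends only on $x_{\mathrm{An}(j)}$, while $F_j$ and $\tilde p_j$ depend also on $x_j$.

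**Step 2 of IDP: Weighting the scenarios.** Set

$$
w_\theta(x)=\mathbf 1\{\text{every node of }R\text{ is open}\}\prod_{j\in R}q_{\theta,j}\prod_{j\notin R,\ j\text{ open}}\tilde p_j .
$$

Return $\tilde\rho(d\theta\mid x)\propto w_\theta(x)\,\pi(d\theta)$. If the normalizer is zero or infinite, return $\pi$.

The two corrections in (2) are graded versions of the two halves of IDI's anomaly condition. Subtracting $\lambda F_j$ strengthens the evidence against a node whose own value looks faulty. Dividing by $1-\lambda M_j$ weakens the evidence against a node whose ancestors look faulty. Indeed, $M_j-1$ estimates the ratio of anomalous to healthy density on the ancestors of $j$. When that estimate is too large, $\hat p_j$ is never evaluated.

For a finite list $\Theta$ of scenarios with at most $k$ root causes each, IDP takes $O(nk|\Theta|)$ operations once ancestor sets are known.

## 6 A Toy Example

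The uncorrected posterior can fail with two nodes. Let

$$
X_1=\xi_1,\qquad X_2=3(X_1-z/2)_++\xi_2,
$$

with standard normal noises. A fault adds $z$ to one of the two noises, each with probability $1/2$. Take $\hat f_1=\hat f_2=0$. The validation error $v=9\,\mathbb E(\xi_1-z/2)_+^2$ tends to zero as $z\to\infty$.

In the fitted model, the likelihood ratio for a fault at $j$ is $\exp(zx_j-z^2/2)$, so Bayes' rule blames the larger coordinate. Under a fault at node 1, however, $X_2-X_1=z/2+O_{\mathbb P}(1)$. The rule is then wrong with probability tending to one. The oracle's error tends to zero, since blaming node 1 exactly when $x_1>z/2$ already achieves this. Hence the uncorrected rule has regret at least $1/2-o(1)$. By Corollary 3, IDP has $\mathrm{Err}\le3\sqrt v\to0$.

## 7 Limitations and Conclusion

**Limitations:** (1) We need a known graph without hidden confounders. (2) IDP needs a fault prior, and tuning it needs a bound on the in-distribution error. Its expectations may be expensive for large priors. Theorem 6 removes the prior but gives no efficient algorithm. (3) We identify the mechanisms that changed. We do not rank simultaneous faults by their effect on the target, which can depend on behavior outside the healthy support. (4) We do not know whether the dependence on $K$ is optimal. (5) We have not tested IDP empirically.

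**Conclusion:** Given the graph and a fault prior, diagnosing non-nested root causes does not require a model that extrapolates. An in-distribution error of $\varepsilon$ costs order $\min\{1,\sqrt{k\varepsilon}\}$ relative to the oracle in the worst case, however extreme the anomaly, and one pass through the graph attains this rate.

## References

- K. Budhathoki, L. Minorics, P. Blöbaum, D. Janzing. Causal structure-based root cause analysis of outliers. ICML, 2022.
- X. Guo, F. Xie, Z. Li, J. Li, Y. Zeng, Z. Geng, R. Cai, K. Zhang. Discovering multiple root causes with few anomalous samples: A causal graphical approach under mean-shift interventions. arXiv:2612.09795, 2026.
- P. J. Huber. A robust version of the probability ratio test. Annals of Mathematical Statistics, 1965.
- Y. Jin, Z. Yang, Z. Wang. Is pessimism provably efficient for offline RL? ICML, 2021.
- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.
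- K. Lee, Z. Zhou, M. Kocaoglu. Root cause analysis of failures in microservices via Bayesian root cause discovery. ICML, 2026.
- J. Li, B. B. Chu, I. F. Scheller, J. Gagneur, M. H. Maathuis. Root cause discovery via permutations and Cholesky decomposition. Journal of the Royal Statistical Society B, 2025.
- C. Lohse, A. Dhir, A. Ba, B. Eck, M. Ruffini, J. Wahl. PRIM: Meta-learned Bayesian root cause analysis. arXiv:2605.08786, 2026.
- L. Nagalapatti, A. Srivastava, S. Sarawagi, A. Sharma. Robust root cause diagnosis using in-distribution interventions. ICLR, 2025. arXiv:2505.00930.
- W. R. Orchard, N. Okati, S. H. Garrido Mejia, P. Blöbaum, D. Janzing. Root cause analysis of outliers with missing structural knowledge. NeurIPS, 2025.
- P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. NeurIPS, 2021.
- D. Schkoda, D. Janzing. Root cause analysis of outliers in unknown cyclic graphs. arXiv:2510.06995, 2025.
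- H. Suhr, D. Kaltenpoth, J. Vreeken. Root cause analysis of measurement and mechanistic anomalies. arXiv:2601.23026, 2026.

## A Proofs

**Lemma 7.** *Let $p,\hat p,g\ge0$ and $0<a<1/2$. Put $\tilde p=(\hat p-g)_+/(1-a)$ and $\Delta=(\sqrt p-\sqrt{\hat p})^2$. Let $\alpha=\min\{1,p/\tilde p\}$, with $\alpha=1$ if $\tilde p=0$. Then*

$$
g(1-\alpha)+a(p-\tilde p)_+\le2ag+\Delta .
$$

*Proof.* We use $(y+z)^2\le y^2/(1-t)+z^2/t$ for $0<t<1$.

Suppose $p\ge\tilde p$, so that $\alpha=1$. Taking $t=a$ gives

$$
p\le\frac{\hat p}{1-a}+\frac\Delta a\le\tilde p+\frac g{1-a}+\frac\Delta a .
$$

Hence $a(p-\tilde p)\le2ag+\Delta$.

Suppose $p<\tilde p$. Then $g<\hat p$, and we may assume $g>0$. Taking $t=g/\hat p$ gives $\hat p\le p/(1-t)+\Delta/t$. Dividing by $\hat p$ gives $1\le p/(\hat p-g)+\Delta/g$. Therefore

$$
\alpha=\frac{(1-a)p}{\hat p-g}\ge(1-a)\Big(1-\frac\Delta g\Big)\ge1-a-\frac\Delta g ,
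$$

so $g(1-\alpha)\le ag+\Delta$. ∎

### Proof of Theorem 1

Let $c_j=\min\{p_j,\tilde p_j\}$ and $\alpha_j=\min\{1,p_j/\tilde p_j\}$. Here $\alpha_j=1$ if $\tilde p_j=0$, and $\alpha_j=0$ if $\tilde p_j=\infty$. Define survival probabilities

$$
u_j=\begin{cases}\alpha_j,&j\in R,\\ c_j/p_j,&j\notin R,\end{cases}
\qquad u=\prod_ju_j,
$$

with $c_j/p_j=1$ if $p_j=0$. All of these lie in $[0,1]$.

*Step 1: surviving runs have posterior IDP.* At an open node, $c_j=\alpha_j\tilde p_j$. At a closed node, $\alpha_j=0$ and $c_j=p_j$. The true likelihood multiplied by $u$ is therefore

$$
\prod_{j\in R}q_{\theta,j}\alpha_j\prod_{j\notin R}c_j
=w_\theta(x)\prod_{j\text{ open}}\alpha_j\prod_{j\text{ closed}}p_j .
$$

The last two products do not depend on $\theta$. Put $s(x)=\mathbb E_Q[u\mid X=x]$. For $Q$-almost every $x$, it follows that $u\,\rho(d\theta\mid x)=s(x)\,\tilde\rho(d\theta\mid x)$. Indeed, if $s(x)>0$ the normalizer of IDP is positive and finite, and otherwise both sides vanish.

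Since $u\le1$, we can write $\rho=s\tilde\rho+(1-s)\rho'$ for a probability measure $\rho'$. Thus $\mathrm{tvd}(\rho,\tilde\rho)\le1-s$. A decision that is optimal under $\tilde\rho$ also has excess loss at most $1-s$ under $\rho$. It remains to bound $\mathbb E_Q[1-u]$ by (1).

*Step 2: reduction to single nodes.* Define

$$
U_j=\prod_{l\in\mathrm{An}(j)}u_l,\qquad C_j=\prod_{l\in\mathrm{An}(j)}c_l,\qquad P_j=\prod_{l\in\mathrm{An}(j)}p_l .
$$

Then $C_j\le P_j$, and $P_j$ is the healthy density of $X_{\mathrm{An}(j)}$. Telescoping gives

$$
1-u=\sum_j(1-u_j)\prod_{l<j}u_l\le\sum_j(1-u_j)U_j . \tag{3}
$$

Let $G_j$ be the set of $x_{\mathrm{An}(j)}$ at which every ancestor $l$ has $\tilde p_l>0$. On $G_j$ we have $\alpha_l=c_l/\tilde p_l$ for these ancestors. Hence

$$
U_j\cdot\big(\text{density of }X_{\mathrm{An}(j)}\text{ given }\theta\big)=C_j\Lambda_{\theta,j}\qquad\text{on }G_j. \tag{4}
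$$

Outside $G_j$, we have $C_j=0$ and $j$ is closed. With $0\cdot\infty=0$, (4) gives $\int C_jM_j\le\int C_j+\mathbb E_QU_j\le2$. Setting $m_j=\min\{1,2\lambda M_j\}$, we obtain

$$
\int C_jm_j\le4\lambda . \tag{5}
$$

*Step 3: the loss at one node.* We claim that

$$
\mathbb E_Q[(1-u_j)U_j]\le\mathbb E_Q[\mathbf 1_{j\in R}U_jm_j]+\varepsilon_j/\lambda . \tag{6}
$$

Where $j$ is closed, $1-u_j=\mathbf 1_{j\in R}$ and $m_j=1$, so the two expectations agree. By (4), the region where $j$ is open contributes at most

$$
\int_{\text{open}}C_j\int\Big[F_j(1-\alpha_j)+M_j(p_j-\tilde p_j)_+\Big]dx_j\,dx_{\mathrm{An}(j)}
$$

to the left side. In this region $\int F_j\,dx_j=\mathbb E_\pi[\mathbf 1_{j\in R}\Lambda_{\theta,j}]\le M_j<\infty$, so $F_j$ is finite almost everywhere. Apply Lemma 7 with $g=\lambda F_j$ and $a=\lambda M_j$, and divide by $\lambda$:

$$
F_j(1-\alpha_j)+M_j(p_j-\tilde p_j)_+\le2\lambda M_jF_j+\lambda^{-1}\big(\sqrt{p_j}-\sqrt{\hat p_j}\big)^2 . \tag{7}
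$$

By (4), the first term on the right integrates to $\mathbb E_Q[\mathbf 1_{j\in R}U_jm_j\mathbf 1_{j\text{ open}}]$. Since $C_j\le P_j$, the second integrates to at most $\varepsilon_j/\lambda$. This proves (6).

*Step 4: root causes with no faulty ancestor.* If $R\cap\mathrm{An}(j)=\emptyset$, the density of $X_{\mathrm{An}(j)}$ multiplied by $U_j$ equals $C_j$ everywhere. By (5), these scenarios contribute at most $4\lambda\,\pi(j\in R)$ to $\mathbb E_Q[\mathbf 1_{j\in R}U_jm_j]$. The sum over $j$ is at most $4\lambda k$. Together with (3) and (6), this proves the theorem under Assumption 1.

*Step 5: nested root causes.* Since $U_j\le1$ and $0\le m_j\le1$, the remaining scenarios contribute at most

$$
\int m_j\,d\nu_j\le\kappa_j\int P_jm_j+\beta_j\le\kappa_j\Big(4\lambda+1-\int C_j\Big)+\beta_j . \tag{8}
$$

Apply the telescoping in (3) to the healthy system, with $R=\emptyset$. This gives

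$$
1-\int C_j\le\sum_l\int C_l\int(p_l-\tilde p_l)_+\,dx_l\,dx_{\mathrm{An}(l)} .
$$

The integrand vanishes where $l$ is closed. Where $l$ is open, dividing (7) by $M_l\ge1$ gives

$$
(p_l-\tilde p_l)_+\le2\lambda F_l+\lambda^{-1}\big(\sqrt{p_l}-\sqrt{\hat p_l}\big)^2 .
$$

By (4), the integral of $C_lF_l$ over this region is at most $\pi(l\in R)$. Therefore $1-\int C_j\le2\lambda k+\varepsilon(\hat p)/\lambda$.

Summing (8) and combining the steps,

$$
\mathbb E_Q[1-u]\le4\lambda k+\frac{\varepsilon(\hat p)}\lambda+K\Big(4\lambda+2\lambda k+\frac{\varepsilon(\hat p)}\lambda\Big)+\beta .
$$

Since $k\ge1$, this is at most (1). The remaining statements follow by substituting $\lambda$. ∎

### Proof of Corollary 2

Let $p'\in\mathcal P_j$ have in-distribution error $h$. Apply Markov's inequality to the square root of its likelihood ratio against $p_j$. The probability that its likelihood is at least that of $p_j$ is at most $(1-h/2)^N\le e^{-Nh/2}$. A union bound gives $\Pr(\varepsilon_j>t)\le|\mathcal P_j|e^{-Nt/2}$.

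If $|\mathcal P_j|\ge2$, integrating this tail gives

$$
\mathbb E\,\varepsilon_j\le\frac{2(1+\ln|\mathcal P_j|)}N\le\frac{4\log_2|\mathcal P_j|}N .
$$

If $|\mathcal P_j|=1$, then $\varepsilon_j=0$. Thus $\mathbb E\,\varepsilon(\hat p)\le4D/N$. Take expectations in (1). ∎

### Proof of Corollary 3

Let $Q'$ be the joint law in which healthy nodes use $f_j$ and faulty nodes use $\hat f_j$. IDP is supplied with the exact fault densities of $Q'$. For normal densities with variance $\sigma^2$ and means $d$ apart, the integral in Definition 1 is $2(1-e^{-d^2/(8\sigma^2)})\le d^2/(4\sigma^2)$. Hence $\varepsilon(\hat p)\le v/4$, and Theorem 1 bounds the error under $Q'$ by $2\sqrt{kv}$.

By Assumption 1, the parents of each faulty node have their healthy law. The chain rule gives $\mathrm{KL}(Q\|Q')\le v/2$, and Pinsker's inequality gives $\mathrm{tvd}(Q,Q')\le\sqrt v/2$. Finally, $\mathrm{Err}=\mathrm{tvd}(Q,Q_X\otimes\tilde\rho)$, where $Q_X$ is the law of $X$. This changes by at most $2\,\mathrm{tvd}(Q,Q')$ when $Q$ is replaced by $Q'$. So $\mathrm{Err}\le2\sqrt{kv}+\sqrt v\le3\sqrt{kv}$. ∎

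### Proof of Theorem 4

Fix integers $m\ge1$, $N\ge0$ and a number $0<s\le1/(2k)$ with $Ns^2\le m/4$. Use $k$ independent blocks, each with nodes

$$
S\sim\mathrm{Unif}\{1,\dots,m\},\qquad A\sim\mathrm{Ber}(s),\qquad B\mid S,A\sim\mathrm{Ber}(2s\sigma_SA).
$$

Each block has its own unknown $\sigma\in\{0,1\}^m$, so $D=km$. Independently in each block, the fault forces either $A=1$ or $B=1$, with equal probability. We bound the regret averaged over independent uniform $\sigma$'s.

Consider one block. The observations $(A,B)=(1,0)$ and $(0,1)$ identify the fault. Given $S$, the observation $(1,1)$ occurs jointly with a fault at $A$ with probability $s\sigma_S$, and jointly with a fault at $B$ with probability $s/2$. The oracle's average error is therefore $\mathbb E\min\{s\sigma_S,s/2\}=s/4$.

Let $t=\Pr(\sigma_S=1\mid S,\text{training data})$, so $\mathbb Et=1/2$. The best rule that does not know $\sigma$ has average error

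$$
s\,\mathbb E\min\{t,\tfrac12\}=\frac s4+\frac s2\,\mathbb E\min\{t,1-t\}.
$$

Changing one coordinate of $\sigma$ changes the law of the training data by at most $2Ns^2/m\le1/2$ in total variation. So the Bayes error $\mathbb E\min\{t,1-t\}$ for that coordinate is at least $1/4$. The block's error is thus at least $3s/8$.

The posterior factorizes over blocks, so the optimal probabilities of exact recovery multiply. The average regret is at least

$$
(1-s/4)^k-(1-3s/8)^k\ge\frac{ks}8\Big(1-\frac{3ks}8\Big)\ge\frac{ks}{10}.
$$

For part 2, take $m=D/k$ and $s=\min\{1/(2k),\sqrt{m/(4N)}\}$.

For part 1, take $m=1$ and $N=0$, and fit $\sigma=0$ in every block. The integral in Definition 1 is at most twice the total variation distance, so $\varepsilon(\hat p)\le4ks^2$. Take $s=\min\{1/(2k),\sqrt{\varepsilon/(4k)}\}$. ∎

### Proof of Proposition 5

*Part 1.* Let $X_1=0$ when healthy and $X_2=cX_1$, for an unknown $c\in\{1,\dots,m\}$. The fitted model $X_1=X_2=0$ has zero in-distribution error. The first scenario, with probability $1-\beta$, forces $X_1=1$. The second also draws $X_2$ uniformly from $\{1,\dots,m\}$. This system is $(0,\beta)$-covered.

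By checking whether $X_2=c$, the oracle errs with probability at most $\beta/m$. For uniform $c$, the observation is independent of the scenario. Every rule that does not know $c$ therefore has average error at least $\beta$.

*Part 2.* Put $w=k-1$. For integers $0\le r\le w$, let

$$
n_r=\binom{w+r}r\ge\max\{2^r,\ w^r/r!\},\qquad\gamma_r=2^{r/2}/n_r\le2^{-r/2}.
$$

The system has the following nodes:

- $2w$ independent $\mathrm{Ber}(1/4)$ bits, whose set of ones we call $Y$;
- a parentless node $V=(V_U)$ with independent uniform coordinates in $[0,1)$, indexed by sets $U$ of bits with $w/8\le|U|\le w$;
- for each set $W$ of $w$ bits, a binary node $B_W$ whose parents are $V$ and the bits outside $W$.

For an unknown vector $c=(c_U)$ with entries in $[0,1)$, define

$$
\mathcal E=\{U:(V_U+c_U)\bmod1<\gamma_{|U|}\},\qquad B_W=\mathbf 1\{Y\setminus W\in\mathcal E\}.
$$

The fitted model sets every $B_W=0$ and is otherwise exact. A scenario picks $W$ uniformly and forces both $B_W$ and the bits of $W$ to one. These $k$ nodes are non-nested.

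In the healthy system, some $B_W$ equals one only if $Y$ contains a member of $\mathcal E$. For every $c$, therefore,

$$
\mathrm{tvd}(P,\hat P)\le\sum_{w/8\le r\le w}\binom{2w}r4^{-r}\gamma_r\le\sum_{r\ge w/8}2^{-r/2}\le4\cdot2^{-w/16}\le\eta .
$$

The oracle finds $W$ from the one node $B_W$ that violates its mechanism. This fails only if $Y\setminus W\in\mathcal E$, which has probability at most $2^{-w/16}\le\eta$.

Now draw $c$ uniformly. Then $\mathcal E$ is independent of $(V,Y,W)$ and contains each eligible $U$ independently with probability $\gamma_{|U|}$. The variable $r=|Y|-w$ is $\mathrm{Bin}(w,1/4)$, so Hoeffding's inequality gives $\Pr(r<w/8)\le e^{-w/32}$.

Condition on $Y$ with $r\ge w/8$. Then $W$ is uniform over the $n_r$ subsets of $Y$ of size $w$. Let $J=\{W'\subseteq Y:B_{W'}=1\}$. It contains $W$, and each other candidate independently with probability $\gamma_r$. The nodes $B_{W'}$ with $W'\not\subseteq Y$ involve only sets of size greater than $r$, so they are independent of $(W,J)$.

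Given all observations, $W$ is therefore uniform on $J$. Any rule succeeds with conditional probability at most

$$
\mathbb E\frac1{1+\mathrm{Bin}(n_r-1,\gamma_r)}\le\frac1{n_r\gamma_r}\le2^{-w/16}.
$$

Its success probability averaged over $c$ is at most $e^{-w/32}+2^{-w/16}\le\eta$.

*Part 3.* Let $X_1$ be uniform on $\{1,\dots,m\}$ and $X_2=\mathbf 1\{X_1=c\}$, with $c$ unknown. Fit $X_1$ exactly and $X_2=0$, so $\varepsilon(\hat p)=2/m$. A scenario either forces $X_1$ to a specified value or forces $X_2=1$. Blaming node 2 exactly when $X_2=1$ and $X_1\ne c$ has error at most $1/m$ in every scenario.

For a rule that does not know $c$, let $z_t$ be its probability of returning $\{2\}$ at the observation $(t,1)$. It errs with probability $1-\frac1m\sum_tz_t$ when $X_2$ is forced. It errs with probability at least $z_c$ when $X_1$ is forced to $c$. For some $c$, one of these is at least $1/2$. ∎

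### Proof of Theorem 6

For a non-nested set $R$, let $S_R$ be the set of nodes that are neither in $R$ nor descendants of $R$. Both $S_R$ and $S_R\cup R$ are closed under taking parents. Call a rule $\psi$ *local* if, for every non-nested $R$, the event $\{\psi=R\}$ depends only on $x_{S_R\cup R}$.

In a scenario with root causes $R$, these coordinates are generated by drawing $X_{S_R}$ from the healthy law and applying the known fault mechanisms. The error of a local rule therefore differs by at most $\mathrm{tvd}(P,\hat P)$ between the true and fitted systems. Choose a local rule whose worst-case error in the fitted system is within $\delta$ of the infimum over local rules. It suffices to show that this infimum in the true system is at most $(\sqrt a+\sqrt{kb})^2$.

For a set $T$ closed under parents, let $g_T(x_T)$ be the probability of $A$ when $x_T$ is held fixed and the other nodes follow their true healthy mechanisms. Fix $t\in(0,1)$, start with $T=\emptyset$, and process the nodes in order:

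- skip $j$ if it has a parent outside $T$;
- otherwise flag $j$ if $g_{T\cup\{j\}}\ge t$;
- otherwise add $j$ to $T$.

Output the flagged set. Write $T_j=S_R\cap\{1,\dots,j\}$. By induction on $j$, the output is $R$ exactly when

$$
g_{T_j}<t\ \text{ for all }j\in S_R,\qquad g_{T_{j-1}\cup\{j\}}\ge t\ \text{ for all }j\in R .
$$

So this rule is local.

In a scenario with root causes $R$, the sequence $g_{T_0},\dots,g_{T_n}$ is a nonnegative martingale with mean $P(A)\le a$. By Doob's maximal inequality, the first condition fails with probability at most $a/t$.

For $j\in R$, the coordinates in $T_{j-1}\cup\{j\}$ have the same law as when the fault at $j$ acts alone. Thus $\mathbb E[1-g_{T_{j-1}\cup\{j\}}]\le b$. By Markov's inequality, the second condition fails at $j$ with probability at most $b/(1-t)$.

The total error is at most $a/t+kb/(1-t)$, whose infimum over $t$ is $(\sqrt a+\sqrt{kb})^2$. ∎
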